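# Synthesizing Near-Optimal Bounded Plans With Loops for All Sizes of a One-Dimensional Stochastic Domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plan with loops is valuable because it can solve problems of every size. Under noise, however, the sound and complete synthesis theorem of Treszkai and Belle certifies a finite-state controller (FSC) on only one finite instance.

We extend that theorem to an infinite family of instances: corridors of unknown length, with identical inner cells, finitely many internal modes and rational probabilities. The input includes a bound $N$, thresholds for termination and goal satisfaction, and a margin $\varepsilon>0$. Any $N$-state controller that our procedure returns meets the thresholds at every length, and one is returned whenever some $N$-state controller meets them with $\varepsilon$ to spare. The space used is polynomial in the explicit description of the problem, $N$ and $\log(1/\varepsilon)$. Exact synthesis for one instance is a special case. Removing the margin in general would decide the Positivity Problem for linear recurrences.

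*Keywords:* Generalized planning, Finite-state controllers, Stochastic domains, Finite verification, One-counter Markov chains

## 1. Introduction

Finite-state controllers describe long behaviours with few rules. A standard example is the corridor

$$\boxed{A}\,\boxed{-}\,\boxed{-}\cdots\boxed{-}\,\boxed{B}$$

in which an agent must go from $A$ to $B$ and return. Two controller states suffice, however long the corridor is. For deterministic domains with one such parameter, correctness at all sizes follows from finitely many tests [16, 17].

With noisy actions, correctness becomes a matter of likelihood. Treszkai and Belle [24] gave a procedure, PANDOR, that finds a bounded controller meeting given likelihood thresholds whenever one exists. Its guarantee concerns the one finite environment that it was given, and says nothing about a corridor with one more cell. We would like a planner with three properties:

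- **D1.** Its guarantee should hold for all sizes of the domain at once.
- **D2.** It should not assume discounting, irreducibility, a preferred direction of motion, or almost-sure termination.
- **D3.** It should need only polynomial space, as for a single instance.

We give such a planner for one-dimensional domains. It is *sound*, and it is *complete* up to any chosen margin $\varepsilon$. The central result is an explicit set of exponentially many test lengths that represents all lengths, to within $\varepsilon$, for all $N$-state controllers. Some test lengths are doubly exponential, but each has a short description and can be evaluated in polynomial space. We also show that the margin can be dropped for a single instance, for almost-sure goals, and (without the space bound) for every goal threshold other than the optimal value itself.

## 2. Problem formalisation

We use the execution model of [24], with a size parameter added.

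**Definition 1.** A *one-dimensional problem* $\mathcal P$ has finite sets $\mathcal X,\mathcal A,\mathcal O$ of modes, actions and observations, and an initial mode $x_0$. For each cell type $\tau\in\{\text{left},\text{inner},\text{right}\}$ it specifies observations $\Omega_\tau:\mathcal X\to\mathcal O$, goal modes $\mathcal G_\tau\subseteq\mathcal X$, and rational distributions $\Delta_\tau(\cdot\mid x,a)$ on $\mathcal X\times\{-1,0,1\}$. These distributions give the next mode and a displacement, which is never $-1$ at the left end or $+1$ at the right end.

For $n\ge1$, the *instance* $\mathcal P_n$ has states $\mathcal X\times\{0,\dots,n\}$ and starts in $(x_0,0)$. Cell $0$ is the left end, cell $n$ is the right end, and the others are inner.

Every finite planning problem with rational probabilities is of this form: take its states as modes and make all displacements zero.

**Definition 2.** A *controller* $C$ consists of a finite state set $Q$, an initial state, and a partial map $Q\times\mathcal O\to(\mathcal A\cup\{\mathtt{stop}\})\times Q$. On $\mathcal P_n$, we write $\mathbf{LTER}_n(C)$ for the probability that it executes $\mathtt{stop}$, and $\mathbf{LGT}_n(C)$ for the probability that it does so in a goal state.

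Given rational thresholds $LGT^\star$ and $LTER^\star$, define

$$\operatorname{slack}(C)=\inf_{n\ge1}\ \min\{\mathbf{LGT}_n(C)-LGT^\star,\ \mathbf{LTER}_n(C)-LTER^\star\}.$$

So $C$ meets both thresholds at every size exactly when its slack is nonnegative. To constrain only the goal likelihood, take $LTER^\star=LGT^\star$.

**Problem 1.** Given $\mathcal P$, $N$ and the thresholds, find a controller with at most $N$ states and nonnegative slack, or report that none exists.

**Problem 2.** Given also $\varepsilon\in\{\frac12,\frac14,\dots\}$, return such a controller or fail. Failure is allowed only if no controller with at most $N$ states has slack at least $\varepsilon$.

**Notation.** Modes are listed explicitly, rationals are written in binary, and $N$ is written in unary. Let $\nu$ be the resulting input length, which includes $\log(1/\varepsilon)$. A quantity is *moderate* if it is at most $2^{\nu^c}$ for an absolute constant $c$ that can be read off the proof. Moderate bounds never depend on the controller or on $n$. We write $x\pm y$ for a number within $y$ of $x$.

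## 3. Synthesizing controllers for a single instance

PANDOR performs an AND-OR search over partial controllers. It keeps lower and upper bounds on the likelihoods, and sums repeated loops as geometric series. Theorems 3 and 4 of [24] state that it solves Problem 1 for one finite instance. The search ends because there are finitely many pairs of controller and environment states.

Running it on $\mathcal P_1,\mathcal P_2,\dots$ can refute a controller, but cannot certify one for the whole family. For that, we need to know which lengths to test.

## 4. Problems with noise in an unbounded corridor

Suppose that each move in the opening example breaks the robot with probability $p\in(0,1)$. The usual controller then has $\mathbf{LGT}_n=(1-p)^{2n}$, so no instance attains the worst case.

Loops also amplify rare events, as in the coin-tossing race of Freivalds [13]. Let each outward move be "lucky" with probability $\alpha$, and each return move with probability $\beta$, where $0<\alpha,\beta<1$. Round trips repeat until exactly one leg is lucky throughout, and the agent wins if it is the outward leg. Then

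$$\mathbf{LGT}_n=\frac{\alpha^n(1-\beta^n)}{\alpha^n(1-\beta^n)+\beta^n(1-\alpha^n)},$$

which tends to $1$, $\frac12$ or $0$ according to the sign of $\alpha-\beta$. Exponentially unlikely excursions therefore have to be estimated with small *relative* error. When the agent can slip backwards and a round has several legs, the competing rates become products of algebraic numbers.

Adapting standard encodings [23, 25] shows what any planner must contend with. The *Positivity Problem* asks whether a rational square matrix $W$ satisfies $W^n(1,2)\ge0$ for all $n\ge1$. Its decidability is a long-standing question [22].

**Theorem 1.** *Already for $N=1$:*

*(a) Problem 2 is $\Sigma_2^p$-hard, even with deterministic actions;*

*(b) the Positivity Problem reduces to Problem 1.*

*Proof.* (a) Consider $\exists x\,\forall y\,\varphi(x,y)$ with $\varphi$ in disjunctive normal form. The environment evaluates $\varphi$ literal by literal. It reads $x_i$ by showing an observation $o_i$ and recording which of two actions is taken. It reads $y_j$ by making a round trip and testing whether the $j$th prime divides $n$. It then shows a final observation, in a goal mode exactly when $\varphi$ holds. Polynomially many modes suffice, and every $y$ arises from some $n$ by the Chinese remainder theorem. If the sentence is true, some controller has $\mathbf{LGT}_n=1$ for all $n$. Otherwise every controller has $\mathbf{LGT}_n=0$ for some $n$. Take thresholds $\frac12$ and margin $\frac14$.

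(b) Let $W$ have order $d$, and put

$$W'=\begin{pmatrix}0&0&0\\-W\mathbf 1&W&0\\ \mathbf 1^{\top}W\mathbf 1&-\mathbf 1^{\top}W&0\end{pmatrix}.$$

Its rows and columns sum to zero, and the middle block of $W'^n$ is $W^n$. Let $U$ have all entries $1/(d+2)$. For small rational $\delta>0$, the matrix $B=U+\delta W'$ is stochastic and $B^n=U+\delta^nW'^n$.

Let the only action move right and update the mode by $B$, doing nothing at the right end. The agent observes the cell type. It starts in the first mode of the middle block, and its goal is the second mode of that block at the right end. The threshold $1/(d+2)$ is achievable exactly when $W^n(1,2)\ge0$ for all $n\ge1$. ∎

## 5. Algorithm for generalized loopy planning

We first estimate the likelihood of one excursion from an end of the corridor. We then combine excursions, derive the test lengths, and show how to evaluate them.

### 5.1. Viewing the system as a random walk

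Completing a partial controller cannot lower either likelihood. So fix a total controller with $N$ states, and let $f(n)$ be either $\mathbf{LGT}_n$ or $\mathbf{LTER}_n$.

A *phase* is an element of $Q\times\mathcal X$, or one of two absorbing phases, *win* and *lose*, which never move. Executing $\mathtt{stop}$ enters *win* if $f$ counts that termination and *lose* otherwise, without moving. Let $m=N|\mathcal X|+2$ and $M=m!$, and let $D$ be the least common denominator of the probabilities. Both $M$ and $D$ are moderate.

Let $A_d(i,j)$ be the probability, in an inner cell, of passing from phase $i$ to phase $j$ with displacement $d$. Put $A=A_{-1}+A_0+A_1$. A *class* is a strongly connected component of the graph of $A$. A closed class with stationary distribution $\pi$ has *drift* $\pi(A_1-A_{-1})\mathbf 1$.

The *free walk* $\xi_t=(J_t,Y_t)$, consisting of a phase and a position, uses these matrices at every position in $\mathbb Z$. Let $G(i,j)$ be the probability that it reaches position $1$ from $(i,0)$ and first does so in phase $j$. Define $H$ likewise for position $-1$. Then $G^n$ and $H^n$ describe first passage over distance $n$, and

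$$G=A_1+A_0G+A_{-1}G^2,\qquad H=A_{-1}+A_0H+A_1H^2. \tag{1}$$

For $n\ge2$, let $T_n(i,j)$ be the probability that the walk from $(i,1)$ reaches $n$ before $0$, arriving in phase $j$. Let $R_n(i,z)$ be the probability of each remaining outcome $z$:

- $z=j$: it reaches $0$ before $n$, arriving in phase $j$;
- $z=\top$: it reaches neither position, and enters *win*;
- $z=\bot$: it reaches neither position, and never enters *win*.

These three kinds of event increase with $n$. So $R_n$ increases to a limit $R_\infty$, and $R_\infty(i,j)=H(i,j)$ for phases $j$. Everything below has a mirror image for excursions from the right end.

The next two lemmas hold for some $\gamma\in(0,1/D]$ with $1/\gamma$ moderate.

**Lemma 1.** *Every nonzero entry of $G$, $H$ and $R_\infty$ is at least $\gamma$.*

*Proof.* We use the usual hill-cutting argument (cf. [11]). Take a shortest path from $(i,1)$ to $(j,0)$ through positive positions, and a time at which it is highest. For each positive position $y$ that it visits, record the phases at the last visit to $y$ up to that time and at the first visit from that time on. Suppose that $y<y'$ have the same record. Then the segment between the two visits to $y$ can be replaced by the segment between the two visits to $y'$, shifted down, which shortens the path. Hence the height is at most $m^2$ and the length is at most $m^3$. Such a path has probability at least $D^{-m^3}$. This handles $H$ and, by symmetry, $G$.

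Now let $R_n(i,z)>0$ with $z\in\{\top,\bot\}$. Some path through positive positions then reaches a configuration $(j,y)$ from which neither $0$ nor $n$ is reachable. Here $j$ is *win* if $z=\top$, and *win* is unreachable from $j$ if $z=\bot$. All phase cycles reachable from $j$ have displacement zero, so the greatest possible descent from $j$ is some $u<m$, and $y>u$. Conversely, reaching any $(j,y')$ with $y'>u$ through positive positions forces outcome $z$ for all large $n$.

Add to the phase graph a path $j\to e_0\to\dots\to e_u$ and a loop at $e_u$, all with displacement $-1$. The paths just described are exactly those that extend along the new edges to $(e_u,0)$. The first paragraph, with at most $2m$ phases, gives one of length at most $8m^3$. So $R_\infty(i,z)\ge D^{-8m^3}$. ∎

**Lemma 2.** *One can compute in polynomial time a nonzero integer polynomial $\chi$, of degree at most $2m$, such that all eigenvalues of $G$ and $H$ lie in*

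$$\Lambda=\{0,1\}\cup\{\lambda:0<|\lambda|\le1,\ \chi(\lambda)\chi(1/\lambda)=0\}.$$

*Distinct elements of $\Lambda$ differ by at least $\gamma$, and so do distinct moduli of its elements. If $\rho\ne\rho'$ are products of at most $4m$ positive elements of $\Lambda$, then $|\ln\rho-\ln\rho'|\ge e^{-1/\gamma}$.*

*Proof.* All matrices in (1) are block triangular with respect to the classes, so (1) holds within each class. If every cycle in a class has displacement zero, its blocks of $G$ and $H$ are nilpotent. For any other class $Z$, let $\chi_Z(z)$ be the determinant of the $Z$-block of

$$D\big(A_1+(A_0-I)z+A_{-1}z^2\big).$$

Applying (1) to an eigenvector shows that nonzero eigenvalues of the block of $G$ are roots of $\chi_Z$. Those of $H$ are reciprocals of roots.

To see that $\chi_Z\ne0$, suppose that it has a root $z$ with $|z|=1$. Then some $v\ne0$ satisfies $v_i=\sum_{d,j\in Z}A_d(i,j)z^{-d}v_j$. At a coordinate of largest modulus, this forces $v_j=z^dv_i$ along every outgoing transition in $Z$. The relation propagates through $Z$. A cycle with nonzero displacement then makes $z$ a root of unity, so $\chi_Z$ cannot vanish identically.

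Let $\chi$ be the product of the $\chi_Z$. The absolute values of its coefficients sum to at most $(2D)^m$, so its roots have logarithmic Weil height at most $m\ln(2D)$. We use the following standard facts [6, Ch. 1]. The height $h$ is invariant under conjugation and inversion. It satisfies $h(\alpha\beta)\le h(\alpha)+h(\beta)$ and $h(\alpha-\beta)\le h(\alpha)+h(\beta)+\ln2$. A nonzero $\alpha$ of degree $d$ has $|\alpha|\ge e^{-dh(\alpha)}$.

For $\lambda,\mu\in\Lambda$, the numbers $\lambda-\mu$ and $\lambda\bar\lambda-\mu\bar\mu$ have polynomial degree and height, which gives the first two separations. The number $\rho-\rho'$ has polynomial height and lies in the splitting field of $\chi$, whose degree is at most $(2m)!$. Since $|\ln\rho-\ln\rho'|\ge|\rho-\rho'|$, the last separation follows. ∎

### 5.2. Measuring first passages

The form of the next estimate is classical [14]. We need it with moderate constants. Its proof uses an elementary fact about finite sums over distinct pairs $(\mu,k)$ with $\mu\neq0$:

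**(E)** If $\sum b_{\mu,k}t^k\mu^t=O(t^\kappa \theta^t)$, then $b_{\mu,k}=0$ whenever $(|\mu|,k)>(\theta,\kappa)$ lexicographically. With $o$ in place of $O$, this also holds for equality.

To see this, divide by the size of the largest terms and average the squared modulus over $t$. The same argument allows $(r+Mt)^k$ in place of $t^k$.

**Lemma 3.** *There is a moderate $K_0\ge1/\gamma$ such that the following hold for $G$, and likewise for $H$.*

*(a) For $n\ge m$, we have $G^n(i,j)=\sum_{\lambda\in\Lambda\setminus\{0\}}\sum_{k<m}a_{\lambda,k}n^k\lambda^n$, where $|a_{\lambda,k}|\le K_0$.*

*(b) Fix $i,j$ and a residue $r$ modulo $M$. For $n\ge m$ with $n\equiv r$, either $G^n(i,j)$ is always zero, or*

$$G^n(i,j)=c\,n^k\rho^n(1\pm K_0/n)$$

*for fixed $c\in[1/K_0,K_0]$, $0\le k<m$ and positive $\rho\in\Lambda$.*

*Proof.* (a) We have $G^n=\sum_{\lambda\ne0}\sum_{k<m}\binom nk\lambda^{n-k}(G-\lambda I)^k\Pi_\lambda$. The spectral projector $\Pi_\lambda$ is the Cauchy integral of $(zI-G)^{-1}$ over $|z-\lambda|=\gamma/2$. On this circle $|\det(zI-G)|\ge(\gamma/2)^m$, so Cramer's rule gives a moderate bound on $\Pi_\lambda$. Finally, $|\lambda|\ge\gamma$.

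(b) Work in the graph of $G$, and call the spectral radius of a component's block its *radius*. Consider walks from $i$ to $j$ whose length is at least $m$ and congruent to $r$. If there are none, the first alternative holds. Otherwise, let $\rho>0$ be the largest radius that they meet. Let $k+1$ be the largest number of components of radius $\rho$ on one such walk.

*Upper bound.* Split the walks by the edges on which they change component. Powers of an irreducible block of radius $\rho'$ are $O(\rho'^t)$. Convolving these bounds gives $G^n(i,j)=O(n^k\rho^n)$ for $n\equiv r$. The implied constant will not matter.

*Lower bound.* Take a walk through $k+1$ components of radius $\rho$, and a vertex $v_s$ of the walk in each. Let $d_s$ be their periods and $g=\gcd(d_0,\dots,d_k)$. Between marked vertices, cut out repetitions of the pair (vertex, time modulo $g$). This leaves a walk through all $v_s$, of length $\ell\le2m^3$, with $\ell\equiv r\pmod g$.

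Within a component, the ratio of any two coordinates of a left or right Perron vector is at least $\gamma^m$, by Lemma 1. So, along multiples of $d_s$, the limit of $G^t(v_s,v_s)/\rho^t$ is at least $\gamma^{2m}/m$.

Insert a closed walk of length $t_s$ at each $v_s$, where $d_s\mid t_s$ and $\sum t_s=n-\ell$. Since $g\mid n-\ell$, these conditions are solvable modulo $M$. They therefore have at least $(1-o(1))(n/M)^k/k!$ solutions with all $t_s$ above any fixed bound. Different insertions give different walks, because the components are distinct. Hence

$$\liminf_{n\equiv r}\frac{G^n(i,j)}{n^k\rho^n}\ \ge\ \frac{\gamma^{\ell}(\gamma^{2m}/m)^{k+1}}{M^k\,k!}, \tag{2}$$

and the right side has a moderate reciprocal.

*Error term.* Put $n=r+Mt$, and group the terms in (a) by $\mu=\lambda^M$. By (E), no term larger than $n^k\rho^n$ survives.

Nor does any term with $|\mu|=\rho^M$ and $\mu\ne\rho^M$. Indeed, the sequence is $u(G^M)^te_j$, where $u$ is row $i$ of $G^r$. Delete from $G^M$ the vertices that lie on no walk from the support of $u$ to $j$, which leaves the sequence unchanged. Each remaining diagonal block is primitive or zero, since all periods divide $M$. Each has radius at most $\rho^M$, by the upper bound. So $\rho^M$ is the only possible eigenvalue of that modulus.

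What remains is $c\,n^k\rho^n$ with $c$ moderate, plus an error bounded by a moderate multiple of $n^{k-1}\rho^n+n^me^{-\gamma n}\rho^n$. By (2), $1/c$ is moderate. The bound $n^me^{-\gamma n}\le(m+1)!\,\gamma^{-m-1}/n$ completes the proof. ∎

Since $G^n(i,j)\le1$, we have $k=0$ whenever $\rho=1$.

### 5.3. Crossing and non-crossing histories

**Lemma 4.** *Let $0<\eta\le1/10$, with $1/\eta$ moderate. There is a moderate $K_1$ such that the following hold for all $n\ge K_1$.*

*(a) $T_n(i,j)=e^{\pm\eta}\sum c\,n^k\rho^n$. The sum has at most $m$ terms, possibly none, and its parameters depend on $n$ only through $n\bmod M$. Each term has $c>0$, $|\ln c|\le K_1$, $-1\le k<m$ and positive $\rho\in\Lambda$.*

*(b) $R_n(i,z)=e^{\pm\eta}R_\infty(i,z)$.*

*Proof.* Call a phase *critical* if it is recurrent for the substochastic matrix $G$ and lies in a closed class of drift zero. Every $G$-successor of a critical phase is critical. Fix $r=n\bmod M$. For any $L\ge2$, a nonzero $T_L(i,l)$ is at least $D^{-mL}$, as a shortest path shows.

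**Non-critical $j$.** Let $G_y(l,l')$ be the probability of going from $(l,y)$ to position $y+1$ before $0$, arriving in phase $l'$. Then

$$T_n=T_LG_LG_{L+1}\cdots G_{n-1},\qquad 0\le G-G_y\le H^yG^{y+1}.$$

We claim that $(H^yG^{y+1})(l,l')\to0$ for non-critical $l'$. This is clear if $l'$ is transient for $G$. Otherwise $l'$ lies in a closed class of nonzero drift. The entry is the probability that the walk from $(l,0)$ reaches $-y$, and that its next visit to $1$ is in phase $l'$. On runs entering that class, $Y_t$ almost surely tends to $+\infty$ or to $-\infty$. So the event almost surely occurs for only finitely many $y$, which proves the claim.

By Lemma 3(a), this entry is an exponential polynomial in $y$ with moderate coefficients. By (E) it has no base of modulus one. It is therefore at most a moderate multiple of $y^{2m}(1-\gamma)^y$. Choose a moderate $L$ such that these bounds sum to at most $\gamma\eta/4$ over $y\ge L$.

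A $G$-walk ending at $j$ visits only non-critical phases, and its edges have weight at least $\gamma$. Replacing $G$ by the matrices $G_y$ thus multiplies its weight by a factor in $[1-\eta/4,1]$. Consequently

$$T_n(i,j)=e^{\pm\eta/2}\sum_lT_L(i,l)\,G^{n-L}(l,j). \tag{3}$$

Apply Lemma 3(b) to each summand. Beyond a moderate bound on $n$, this gives (a), with coefficients $T_L(i,l)\,c\,\rho^{-L}$.

**Critical $j$.** Let $Z$ be the class of $j$. Recurrence gives $\lim_tG^{tM}(j,j)>0$, so every nonzero case of Lemma 3(b) in column $j$ has $\rho=1$ and $k=0$. Hence the limit

$$\psi(l,y)=\lim_{n\equiv r}G^{n-y}(l,j)$$

exists, and is either zero or at least $1/K_0$. Moreover,

$$G^{n-y}(l,j)=\psi(l,y)\big(1\pm K_0/(n-y)\big)\qquad(n\equiv r,\ n-y\ge m). \tag{4}$$

The function $\psi$ is harmonic for the free walk and $M$-periodic in $y$. It vanishes on closed classes other than $Z$, and at configurations from which only finitely many others are reachable.

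In the finite chain on $Z\times\mathbb Z/M\mathbb Z$, every transition lies on a cycle: complete it to a closed walk of phases and repeat that $M$ times. So all its states are recurrent, and $\psi$ is constant along transitions within $Z$.

Since the drift is zero, the system $(I-A)w=(A_1-A_{-1})\mathbf 1$ is solvable on $Z$. By Cramer's rule it has a solution with $\|w\|_\infty$ moderate. Within $Z$, the process $Y_t+w(J_t)$ is then a martingale, as in [7]. Set $w=0$ outside $Z$, and consider

$$W_t=\psi(\xi_t)\,(Y_t+w(J_t)).$$

Its conditional expected increment is zero in every closed class. In other phases, harmonicity bounds that increment in absolute value by $1+\|w\|_\infty$. The expected time spent in those phases is at most $mD^m$.

Start at $(l,y)$ with $0<y<b$, for any integer $b$, and let $\sigma$ be the first time at position $0$ or $b$. On $\{\sigma=\infty\}$, almost surely $\psi(\xi_t)$ is eventually zero. Apply optional stopping to the bounded processes $W_{t\wedge\sigma}$ and $\psi(\xi_{t\wedge\sigma})$. For a moderate $K$ independent of $y$ and $b$, we get

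$$\begin{aligned}
\mathbb E[\psi(\xi_\sigma);\,Y_\sigma=b]&=\psi(l,y)\,(y\pm K)/b,\\
\mathbb E[\psi(\xi_\sigma);\,Y_\sigma=0]&=\psi(l,y)\,(b-y\pm K)/b.
\end{aligned}\tag{5}$$

The additive error can be written in this relative form because either $\psi(l,y)\ge1/K_0$, or $\psi(l,y)=0$ and both expectations vanish.

Let $p_n(l,y)$ be the probability of reaching $n$ before $0$ from $(l,y)$, arriving in phase $j$. Take $L\ge\max(m,K_0)$ and $n>2L$ with $n\equiv r$. Equations (4) and (5), with $b=n$, give

$$\begin{aligned}
p_n(l,n-L)&=G^L(l,j)-\mathbb E[G^n(J_\sigma,j);\,Y_\sigma=0]\\
&=\psi(l,n-L)(1\pm\delta),\qquad\text{where }\delta=K_0/L+2(L+K)/n.
\end{aligned}$$

The strong Markov property and (5), now with $b=n-L$, give

$$p_n(l,L)=\psi(l,L)\,\frac{L\pm K}{n-L}\,(1\pm\delta).$$

Choose a moderate $L\ge100(m+K_0+K)/\eta$. For $n\ge100L/\eta$ we obtain

$$T_n(i,j)=\sum_lT_L(i,l)\,p_n(l,L)=e^{\pm\eta}\,\frac Ln\sum_lT_L(i,l)\,\psi(l,L). \tag{6}$$

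This proves (a).

**Part (b).** Let $t_n=\sum_jT_n(i,j)$, which decreases to a limit $t_\infty$. The outcomes partition the runs, so

$$0\le R_\infty(i,z)-R_n(i,z)\le t_n-t_\infty.$$

Apply (a) with $\eta'=\gamma\eta/8$. Each non-constant term is at most $L/n$, or at most $e^{K'}n^m(1-\gamma)^n$ for a moderate $K'$. Beyond a moderate bound, these terms sum over all $j$ to at most $\eta'$. On a residue class we then have $e^{-\eta'}\kappa\le t_n\le e^{\eta'}(\kappa+\eta')$, where $\kappa\le e^{\eta'}$ is the sum of the constant terms. Hence $t_n-t_\infty\le4\eta'=\gamma\eta/2$, and Lemma 1 gives (b). ∎

### 5.4. Reducing to finitely many lengths

For $n\ge3$, form a *reduced chain* whose nodes are $\top$, $\bot$ and the $4m$ configurations at positions $0,1,n-1,n$. At an end cell it takes one step of the system, except that phase *win* goes to $\top$. At position $1$ it takes a whole excursion, according to $T_n$ and $R_n$. At position $n-1$ it uses their mirror images. Then $f(n)$ is the probability that this chain reaches $\top$.

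**Lemma 5.** *There are moderate $K_2$ and $E$ with the following property. For each residue $r$, there is a smooth $F:[1,\infty)\to[0,1]$, with a limit $F(\infty)$, such that:*

1. *$|f(n)-F(n)|\le\varepsilon/10$ for $n\ge K_2$ with $n\equiv r\pmod M$;*
2. *$|F'(x)|\le5K_2^3(1+\ln x)/x$ for $x\ge1$;*
3. *$|F(x)-F(\infty)|\le\varepsilon/10$ for $x\ge2^E$.*

*Proof.* Use Lemma 4 with $\eta=\varepsilon/(100m)$. For $n\ge K_1$ in the residue class, the graph of the reduced chain is fixed. Declare $\top$, and all nodes with no path to $\top$, to be *roots*. If the initial node is a root, take $F=0$.

Otherwise, a *forest* chooses one outgoing edge at each non-root without forming a cycle. Its weight is the product of its edge probabilities. The forest formula [12, Ch. 6, Lemma 3.3] applies to any finite chain in which every node can reach a root. It says that the probability of first meeting the roots at $\top$ is the weight of the forests that lead the initial node to $\top$, divided by the weight of all forests.

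Substitute the approximations of Lemma 4. Numerator and denominator each change by a factor $e^{\pm4m\eta}$, which gives (1) of the statement for a function

$$F(x)=\frac{\sum_{s\in I}\varphi_s(x)}{\sum_{s\in I'}\varphi_s(x)},\qquad \varphi_s(x)=c_sx^{k_s}\rho_s^x,\quad c_s>0,\quad I\subseteq I'.$$

Choose a moderate $K=K_2\ge\max(K_1,1/\gamma)$ that bounds $|I'|$ and all $|\ln c_s|$ and $|k_s|$. Each $\rho_s$ is a product of at most $4m$ positive elements of $\Lambda$.

For the derivative, put $p_s=\varphi_s/\sum_{u\in I'}\varphi_u$ and $\theta_{su}=\ln(\varphi_s/\varphi_u)$. Then

$$F'=\sum_{s\in I,\,u\in I'}p_sp_u\theta_{su}',\qquad p_sp_u\le e^{-|\theta_{su}|}.$$

Each $\theta=\theta_{su}$ has the form $a+k\ln x+\beta x$ with $|a|,|k|\le2K$. So $x\theta'=\theta-a+k(1-\ln x)$, and

$$|x\theta'|\,e^{-|\theta|}\le5K(1+\ln x)$$

whatever the value of $\beta$. Summing over at most $K^2$ pairs proves the second claim.

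Call a term *dominant* if $(\rho_s,k_s)$ is lexicographically largest. Dominant terms have constant ratios to each other. By Lemma 2, the ratio of any other term to a dominant one is at most

$$e^{2K}\max\{x^{-1},\ x^{2K}\exp(-xe^{-K})\}.$$

For a moderate $E$, this is below $\varepsilon/(10K)$ for all $x\ge2^E$. The third claim follows. ∎

The bound $2^E$ is doubly exponential, so we cannot afford to test every smaller length. The derivative bound lets us skip nearly all of them.

**Theorem 2 (finite verification).** *From $\mathcal P$, $N$ and $\varepsilon$, one can compute in polynomial time a moderate $\Gamma$ such that the set*

$$\mathcal T_\varepsilon=\{\,r+Ma2^b\ :\ r,a,b\in\mathbb N,\ r<M,\ a,b\le\Gamma\,\}\setminus\{0\}$$

*has the following property. For every $n\ge1$ there is $n'\in\mathcal T_\varepsilon$ such that every total $N$-state controller $C$ satisfies*

$$|\mathbf{LGT}_n(C)-\mathbf{LGT}_{n'}(C)|\le\varepsilon,\qquad|\mathbf{LTER}_n(C)-\mathbf{LTER}_{n'}(C)|\le\varepsilon.$$

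*Proof.* We may take $E$ to be an integer with $2^E\ge K_2$. Choose a moderate integer $B\ge50K_2^3(1+\ln(M2^E))/\varepsilon$, and let $\Gamma=\max(2B,E)$. Write $n=r+Mt$ with $0\le r<M$.

- If $t<2B$, take $n'=n$.
- Otherwise, if $t\ge2^E$, take $n'=r+M2^E$. Lemma 5(3) gives $|F(n)-F(n')|\le\varepsilon/5$.
- Otherwise, choose $b\le E$ such that $a=\lfloor t/2^b\rfloor$ lies in $[B,2B)$, and take $n'=r+Ma2^b$. Then $0\le n-n'\le n'/B$ and $n\le M2^E$. Lemma 5(2) gives $|F(n)-F(n')|\le\varepsilon/10$.

In the last two cases, $n$ and $n'$ are congruent and at least $K_2$, so Lemma 5(1) finishes the proof. The choice of $n'$ depends on neither the controller nor the measure. ∎

### 5.5. Evaluating long instances

We use subtraction-free state elimination [15]. In a finite chain, first send to $\bot$ every node with no path to an absorbing outcome. Then treat each non-absorbing node $v$ in turn: delete its self-loop, divide its row by the sum of the remaining entries, and redirect all edges into $v$ along that row. This yields all absorption probabilities through polynomially many additions, multiplications and divisions of positive numbers.

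Zeros are tracked exactly. If each input and each of $S$ operations is accurate to a factor $e^{\pm\eta}$, then by induction the output is accurate to a factor $e^{\pm2^{S+1}\eta}$. Likewise, each operation increases the length of the floating-point exponents by $O(1)$ bits.

**Lemma 6.** *For $n$ given in binary, $f(n)$ and (if $n\ge2$) $T_n$ and $R_n$ can be computed to a factor $e^{\pm\delta}$ in time polynomial in $\nu$, $\log n$ and $\log(1/\delta)$.*

*Proof.* For a block of consecutive inner cells, tabulate the outcomes from each configuration in its first or last cell. The outcomes are $\top$, $\bot$, and leaving on a given side in a given phase. One elimination gives the table of a single cell. One elimination on at most $4m$ non-absorbing nodes joins the tables of two adjacent blocks. Repeated doubling reaches $n-1$ cells with $O(\log n)$ joins, and a last elimination adds the two ends. The number of operations is polynomial, so polynomially many bits suffice. ∎

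PosSLP is the problem of deciding whether an integer, given by a circuit over $+,-,\times$, is positive. It lies in the counting hierarchy, and hence in PSPACE [2]. An oracle for it also compares rationals given by circuits with division, by tracking numerators and denominators.

**Lemma 7.** *Given $r,a,b$ in binary, describing $n\in\mathcal T_\varepsilon$, one can compute $f(n)\pm\varepsilon$ in polynomial time with a PosSLP oracle.*

*Proof.* We run elimination on the reduced chain, using the approximations of Lemma 4 as inputs. This takes a polynomial number $S$ of operations, including the summation of the input terms. Let $\eta$ be a sufficiently small constant multiple of $\varepsilon2^{-S}$. It is enough to make each input and operation accurate to a factor $e^{\pm O(\eta)}$. By Lemma 6, we may assume that $n$ exceeds any fixed moderate bound.

*Finding the terms.* Lemma 6 approximates $T_L$. Together with Lemma 4(b), it approximates $R_\infty$, $H$ and $G$ to any polynomial number of bits of relative precision. Repeated squaring then does the same for $G^t$ with $t$ moderate. The real roots of $\chi$ can be approximated to this precision by standard root isolation.

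To find the parameters in Lemma 3(b), take moderate $t_1,t_2$ in the residue class, with $t_1\ge M+100mK_0/(\gamma\eta)$ and $2t_1\le t_2\le3t_1$. The zero case is recognized from $G^{t_1}$. Otherwise, for each positive $\rho'\in\Lambda$ and $0\le k'<m$, estimate

$$\frac{G^{t_2}(l,j)\,/\,(t_2^{k'}\rho'^{\,t_2})}{G^{t_1}(l,j)\,/\,(t_1^{k'}\rho'^{\,t_1})}=(t_2/t_1)^{k-k'}(\rho/\rho')^{t_2-t_1}(1\pm0.03).$$

This lies in $[0.9,1.1]$ for the true pair $(\rho,k)$. By Lemma 2, it lies outside $[0.6,1.6]$ for every other pair. The coefficient $c$ is then read from $G^{t_1}(l,j)$.

This also gives $\psi$ and identifies the critical phases. Indeed, $j$ is recurrent for $G$ exactly when the sequence $G^{tM}(j,j)$ has $\rho=1$, and drifts are rationals computable in polynomial time. So we obtain all terms in (3) and (6).

*Representing numbers.* We store $z\varrho^n$ as a pair $(z,\varrho)$. Here $z$ is a floating-point number with polynomially many bits in its mantissa and exponent, and $\varrho$ is a positive rational given by a circuit. Since $\ln n$ is moderate, $cn^k$ fits in the first component.

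For a rate $\rho$, apply Newton's iteration to the square-free part of $\chi$ or of its reversal (the rate $1$ is exact). The root is simple and the roots are separated as in Lemma 2, so convergence is quadratic from a starting point with polynomially many correct bits. Polynomially many iterations therefore give a circuit for some $\varrho$ with $(\varrho/\rho)^n=e^{\pm\eta}$.

*Arithmetic.* Products and quotients are taken componentwise. For a sum, use the oracle to arrange that $\varrho'\le\varrho$, put $s=1-\varrho'/\varrho$, and write

$$z\varrho^n+z'\varrho'^n=\big(z+z'(1-s)^n\big)\varrho^n.$$

The new first component lies between $z$ and $z+z'$. So all first components satisfy $|\ln z|\le V$, for a moderate $V$ fixed in advance for all of $\mathcal T_\varepsilon$. Let $U=\lceil2V+\ln(1/\eta)\rceil$, and assume, as we may, that $n\ge2U^2/\eta$.

Repeated squaring gives a small circuit for $n$, so the oracle can compare $ns$ with $U$. If $ns\ge U$, then $z'(1-s)^n\le\eta z$, and we drop this summand. If $ns<U$, then $s\le\frac12$ and

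$$|n\ln(1-s)+ns|\le ns^2\le U^2/n\le\eta/2.$$

In that case we find $ns\pm\eta/2$ by binary search with the oracle, and compute $e^{-ns}$ in floating point. Either way, the sum has the required accuracy. ∎

### 5.6. Correctness of the search

**Algorithm 1.** *Input:* $\mathcal P$, $N$, $LGT^\star$, $LTER^\star$, $\varepsilon$.

1. For each total controller $C$ with $N$ states:
   - For each $n\in\mathcal T_{\varepsilon/4}$, use Lemma 7 to estimate $\mathbf{LGT}_n(C)$ and $\mathbf{LTER}_n(C)$ to within $\varepsilon/4$.
   - If every estimate exceeds its threshold by at least $\varepsilon/2$, return $C$.
2. If no controller was returned, fail.

**Theorem 3.** *Algorithm 1 solves Problem 2 for every one-dimensional problem. Every controller that it returns has $N$ states and satisfies*

$$\mathbf{LGT}_n\ge LGT^\star\quad\text{and}\quad\mathbf{LTER}_n\ge LTER^\star\qquad\text{for all }n\ge1.$$

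*If some controller with at most $N$ states exceeds both thresholds by at least $\varepsilon$ for all $n\ge1$, then a controller is returned.*

*Proof.* **Soundness.** Suppose that $C$ is returned. On every test length, its true likelihoods exceed the thresholds by at least $\varepsilon/4$. By Theorem 2, its likelihoods at any length are within $\varepsilon/4$ of those at some test length.

**Completeness.** Take a controller of slack at least $\varepsilon$, pad it to $N$ states, and make it total. Its slack does not decrease, so all its estimates exceed the thresholds by at least $3\varepsilon/4$. The enumeration is finite, and returns this controller unless it has already returned another. ∎

Bisection on the threshold gives an $N$-state controller whose worst-case goal likelihood is within $2\varepsilon$ of the optimum $v^\star=\max_C\inf_n\mathbf{LGT}_n(C)$, taken over controllers with at most $N$ states.

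### 5.7. Planning without a margin

**Theorem 4.** *Problem 1 can be solved exactly in each of the following cases.*

*(a) The problem is a single finite instance with rational probabilities, as in [24].*

*(b) The largest slack of a controller with at most $N$ states is nonzero. For a goal threshold alone, this covers every threshold other than $v^\star$.*

*(c) The thresholds equal $1$. In this case, deciding whether a controller exists is $\Sigma_2^p$-complete.*

*Proof.* (a) By Cramer's rule, each likelihood is a rational with denominator at most $(2D)^m$. Let $q$ be a common denominator of the thresholds. A likelihood below its threshold is then below it by at least $1/(q(2D)^m)$. Choose a smaller $\varepsilon$ with polynomially many bits, lower both thresholds by $\varepsilon$, and apply Theorem 3.

(b) For $\varepsilon=\frac12,\frac14,\dots$, run Algorithm 1 with the given thresholds, and again with both lowered by $\varepsilon$. If the first run returns a controller, output it. If the second run fails, report that none exists. Both answers are correct by Theorem 3. The first event eventually occurs if the largest slack is positive, and the second if it is negative.

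(c) Whether $f(n)=1$ depends only on the graph of the reduced chain. By Lemma 4, for $n\ge K_1$ this graph depends only on $n\bmod M$. So it suffices to guess a controller and check every $n\le K_1+M$. Each check takes polynomial time, because Lemma 6 finds the graph exactly and lengths $1$ and $2$ can be checked directly. Hardness follows from the construction in Theorem 1(a). ∎

### 5.8. Time and space complexity

**Theorem 5.** *Algorithm 1 runs in space polynomial in $\nu$, and hence in singly exponential time. Whether it returns a controller can be decided in $(\Sigma_2^p)^{\mathrm{PosSLP}}$, and so within the counting hierarchy.*

*Proof.* Controllers and triples $(r,a,b)$ have polynomial length. The algorithm succeeds exactly when there exists a controller such that every triple passes a test, and by Lemma 7 that test is in $\mathrm P^{\mathrm{PosSLP}}$. Both enumerations, and the oracle, need only polynomial space. ∎

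This establishes **D1**–**D3**. The upper bound matches the lower bound of Theorem 1(a), apart from the arithmetic oracle.

## 6. Related Work

Our starting point is the theorem of Treszkai and Belle [24], whose correctness criteria come from Belle and Levesque [5]. Belle [4] develops further specifications for noisy loops, without algorithms. The closest algorithmic results differ from ours as follows:

- Hu and Levesque [17] prove finite verification for *deterministic* one-dimensional problems. Hu and De Giacomo [16] prove that synthesis for these problems, without sequence functions, is in EXPSPACE. Their descriptions are succinct and they impose no bound on the controller, so the complexity bounds are not comparable with ours. Theorem 2 is a stochastic counterpart of finite verification.
- Inductive synthesis [3], and recent methods based on learning [9, 18], construct controllers for a *finite* partially observable model or a finite set of models.
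- Ajdarów, Main, Novotný and Randour [1] synthesize interval strategies for one-counter MDPs within PSPACE, using compressed chains and PosSLP. The counter has either *one given bound* or no upper boundary. We require one controller for all bounds. The model without an upper boundary does not capture this, since our agent may rebound from the far end arbitrarily often.

With the controller fixed, our systems are two-way probabilistic automata over a one-letter alphabet. Kaņeps [20] showed that these accept only regular languages with bounded error. We regard the qualitative convergence along residue classes as belonging to that work. Our contribution is quantitative: the variation bound, the exponential test set, and its evaluation. In particular, Theorem 2 and Lemma 7 approximate the infimum and supremum acceptance probabilities of such automata, with rational transitions, in polynomial space. We know of no earlier bound of this kind. Chadha, Kini and Viswanathan [8] study the one-way case, where the races of Section 4 cannot occur.

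Several of our tools are borrowed. The matrices $G$ and $H$, and doubling, are standard for quasi-birth-death processes [21]. Short-path bounds and the counter martingale come from work on probabilistic one-counter automata [11, 7]. Dwork and Stockmeyer [10] used multiplicative perturbation of a reduced chain for two-way automata. The use of Newton's iteration inside arithmetic circuits follows [2].

## 7. Conclusions and Discussion

For one-dimensional stochastic domains, bounded controllers can be synthesized in polynomial space with a guarantee for every instance size. Soundness is exact, and completeness holds up to a margin that enters the space bound only through its logarithm. We do not settle the case of zero slack in general, and Theorem 1(b) shows that doing so would decide the Positivity Problem.

The result is theoretical. Our constants are large, and we claim no speed-up on a single instance. It remains to determine whether the PosSLP oracle can be removed, and whether the method extends to several corridors of independent lengths or to the randomized controllers of [19].
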